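# Mobile Charging with Two-Way Energy Sharing: Square-Root Hardness and a Matching Quasi-Polynomial Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the JOIN-ME problem of Liu et al., a vehicle with a limited battery charges some of $n$ sensors in a square, and the sensors pass energy to one another over lossy links. Liu et al. state a constant approximation ratio when the battery pays for $n$ round trips across the square. We study smaller batteries, assuming only enough energy to drive around the square once, and allow an arbitrary link graph. Let $\kappa$ bound the ratio of the per-sensor charging cap to the largest demand, and let $\Delta$ bound the ratio between demands. For fixed $\kappa$ and $\Delta$ and two-way links, we prove that approximating JOIN-ME within $c\Delta\sqrt{\kappa}$ is NP-hard, where $c>0$ is absolute. This holds even if the battery pays for $n^{1/2-\varepsilon}$ round trips. We match this bound with a deterministic $O(\Delta\sqrt{\kappa})$-approximation that respects the battery limit and runs in time $n^{O(\log\log n)}$. If links may be one-way, both bounds become $\Delta\kappa$, up to absolute constants.**

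***Index Terms*—Mobile Charging, Energy Sharing, Hardness of Approximation, Orienteering, LP Rounding**

## I. Introduction

A Wireless Charging Vehicle (WCV) keeps a sensor network alive by driving to sensors and recharging them. If sensors can also transfer energy among themselves [2], one stop can serve many of them. Liu et al. [1] formalized the combined routing, charging and sharing task as JOIN-ME.

Their stated guarantee is a $\frac18(1-1/e)$ fraction of the optimum, with a relaxed budget. It assumes a battery $C_{\max}>2\sqrt2\,\alpha nd$, where $d$ is the side of the field and $\alpha$ is the cost of travel per unit distance. Such a battery pays for a separate trip to every sensor. Since sharing is meant to save travel, it is natural to ask which guarantee survives when the vehicle cannot go everywhere.

The answer depends on two parameters. One stop can supply at most $\kappa$ times the largest demand, and demands differ by a factor of at most $\Delta$. Forbidding all sharing reduces the optimum by a factor of at most $\Delta\kappa$. To do better, a route must avoid stops that supply the same recipients, and we show that this is hard even in the plane.

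Two-way links offer a partial remedy. If two sensors can both supply a third, they can also supply each other through it. Surplus energy can therefore be forwarded to competing suppliers. This improves the dependence on $\kappa$ to $\sqrt\kappa$, and no further.

Our results are the following. All of them concern batteries with $C_{\max}\ge4\alpha d$.

- For fixed $\kappa,\Delta$ and two-way links, JOIN-ME is NP-hard to approximate within $\Omega(\Delta\sqrt\kappa)$, even with the linear loss law of [1] and $C_{\max}\ge4\alpha d\,n^{1/2-\varepsilon}$ (Theorem 1). Taking $\Delta=1$ excludes every absolute constant ratio for identical sensors, unless P = NP.
- For two-way links, a deterministic algorithm achieves ratio $O(\Delta\sqrt\kappa)$, independent of $n$, in time $n^{O(\log\log n)}$ (Theorem 2).
- If links may be one-way, both theorems hold with $\Delta\kappa$ in place of $\Delta\sqrt\kappa$.

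The lower bound chooses which pairs of sensors are linked. The formal model of [1] permits this, but its simulations impose a short sharing range, and we claim no lower bound for that case.

## II. Charging Model and Problem Formulation

### A. Charging Model Description

A base station and sensors $1,\dots,n$ lie in $[0,d]^2$. Sensor $i$ has demand $e_i>0$ and charging efficiency $\eta_i\in(0,1]$. A link from $i$ to $j$ has efficiency $\eta_{ij}\in[0,1]$, with $\eta_{ij}=0$ if it is absent. The network is *two-way* if $\eta_{ij}=\eta_{ji}$ for all $i,j$. Under the *linear loss law* of [1], a link of length $d_{ij}$ has efficiency $\max\{1-pd_{ij},0\}$. Our algorithm does not need this law.

Let $\mu_{ij}$ be the largest product of efficiencies along a path from $i$ to $j$. Then

$$\mu_{ii}=1,\qquad \mu_{ik}\ge\mu_{ij}\mu_{jk},\tag{1}$$

and $\mu$ is symmetric in a two-way network.

A *schedule* consists of a closed tour from the base station, of Euclidean length $L$, and amounts $f_{ij}\ge0$ sent from visited sensors $i$ to arbitrary sensors $j$. The charge $x_i=\sum_jf_{ij}$ may not exceed $E_{\max}$. Sensor $j$ ends with energy $\hat e_j=\sum_i\mu_{ij}f_{ij}$. The cost and utility are

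$$\alpha L+\sum_i x_i/\eta_i\qquad\text{and}\qquad U=\sum_j\min\{\hat e_j/e_j,1\}.$$

Explicit relaying adds nothing, because retained energy can be traced back to its injection point and sent directly by (1). We will often use that $U$ is subadditive in $f$.

### B. Problem Formulation

**Definition 1** (JOIN-ME). *Find a schedule of cost at most $C_{\max}$ with maximum utility, denoted $\mathrm{OPT}$.*

An algorithm has ratio $R\ge1$ if it always finds such a schedule with utility at least $\mathrm{OPT}/R$.

**Definition 2.** *Let $\bar e=\max_ie_i$. For positive integers $\kappa,\Delta$, the class $\mathcal J(\kappa,\Delta)$ consists of the instances with*

$$E_{\max}\le\kappa\bar e,\qquad \bar e\le\Delta\min_ie_i,\qquad C_{\max}\ge4\alpha d.$$

A charge $x$ earns at least $x/(\kappa\bar e)$ if its sensor keeps it, and never more than $\Delta x/\bar e$. This gives the factor $\Delta\kappa$ mentioned in Section I.

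### C. Inapproximability Proof of JOIN-ME

**Theorem 1.** *Fix $\kappa,\Delta$ and a rational $0<\varepsilon<1/2$. Put $z=\Delta\lfloor\sqrt\kappa\rfloor$ for two-way networks and $z=\Delta\kappa$ for general networks. Given an instance in $\mathcal J(\kappa,\Delta)$ and a number $V>0$, it is NP-hard to distinguish the following cases.*

- *Yes: $\mathrm{OPT}\ge V$.*
- *No: for every $b\ge1$, each schedule of cost at most $bC_{\max}$ has utility at most $180\,bV/z$.*

*This holds under the linear loss law, with all $\eta_i=1$ and $C_{\max}\ge4\alpha d\,n^{1/2-\varepsilon}$.*

We derive the theorem from a geometric statement, proved in Section II-D.

**Lemma 1.** *Fix $\xi,\zeta>0$. Consider at most $G^{1+\zeta}$ points in $[0,G^{1/2+\zeta}]^2$, at mutual distances at least 1, divided into $G$ disjoint and possibly empty groups. Even when $G$ exceeds any given constant, it is NP-hard to distinguish the following cases.*

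- *Yes: a closed tour through the origin of length at most $8G$ meets every group.*
- *No: for every $L\ge G$, each tour of length at most $L$ meets at most $\xi L$ groups.*

*Proof of Theorem 1:* For two-way networks put $\beta=\lfloor\sqrt\kappa\rfloor$ and $E=\beta^2$. For general networks put $\beta=1$ and $E=\kappa$. In both cases $z=\Delta E/\beta$. Apply Lemma 1 with $\xi=1/z$ and $\zeta=\varepsilon/2$. Put the base station at the origin and set

$$\Lambda=\lceil G^{1/2+\zeta}\rceil,\quad d=5\beta\Lambda,\quad p=1/d,\quad E_{\max}=\alpha=E,\quad C_{\max}=9EG.$$

Each point becomes a sensor of demand 1, called a *port*. Each group also receives $z$ sensors of demand $1/\Delta$, called *consumers*. Place all consumers at distinct points of a grid of mesh $\Delta E$ in $[d-3\Lambda,d-2\Lambda]\times[0,\Lambda]$. They fit when $G$ is large.

Link each port to the consumers of its group. In the two-way case, add the reverse links. Every link has length between $d-4\Lambda$ and $d-\Lambda$, so its efficiency lies between $1/(5\beta)$ and $1/\beta$.

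We have $C_{\max}/(\alpha d)=\Omega(G^{1/2-\varepsilon/2})$ and $n^{1/2-\varepsilon}=O(G^{1/2-3\varepsilon/4})$. Thus the battery condition holds for large $G$.

In the Yes case, follow the tour of Lemma 1 and give charge $E$ to one port of each group. The cost is at most $9EG$. Divide each charge equally among the group's consumers. Each receives at least $E/(5\beta z)=1/(5\Delta)$, so $\mathrm{OPT}\ge V:=zG/5$.

In the No case, a schedule of cost at most $bC_{\max}$ has length at most $L=9bG$. By the spacing, it visits at most $L$ ports and at most $L/(\Delta E)$ consumers. Divide its energy into four parts.

1. Energy injected at consumers totals at most $L/\Delta$, and earns at most $L$.
2. Energy sent from ports to consumers reaches at most $\xi L$ groups, and earns at most $z\xi L=L$.
3. Energy kept by the port where it was injected earns at most $L$.
4. Energy sent between distinct ports arrives only in the two-way case. It crosses at least two links, so it earns at most $LE/\beta^2=L$.

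By subadditivity, $U\le4L=180\,bV/z$. ■

### D. Construction of the Planar Instance

We start from Label Cover. An instance is a biregular bipartite graph with sides $A,B$ and a map $\varphi_{uv}:\Sigma\to\Sigma'$ on each edge. A labeling satisfies $uv$ if $\varphi_{uv}$ sends the label of $u\in A$ to the label of $v\in B$. For every fixed $0<\delta\le1/2$, it is NP-hard to distinguish satisfiable instances from those where no labeling satisfies more than a $\delta$ fraction of the edges. The alphabets have size $\delta^{-O(1)}$ [5]–[7].

Fix a small constant $t\le1/2$, and put $\delta=t^2$ and $H=\lceil(2/t)\ln(1/t)\rceil$. By duplicating labels, assume $\Sigma=\{0,1\}^r$ with $r=O(\log(1/t))$. Put $D=rH$, and choose $t$ so small that $8t^2D\le\xi$.

Let $m=20|A|$ and $k=m^2$. Replace the instance by disjoint copies so that $|A|=k^r$. This preserves both cases. Identify $A$ with $[k]^r$ so that the first coordinate of a vertex determines which original vertex it copies. In the Yes case there is then a satisfying labeling that depends, on $A$, only on the first coordinate.

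*a) The set system:* We use binary partitions as in [8], followed by a recursion inspired by [9]. Let $\Omega$ consist of all tuples $(v,u_0,u_1,\chi)$, where $u_0,u_1$ are possibly equal neighbors of $v\in B$ and $\chi:\Sigma'\to\{0,1\}$. Give $\Omega$ the uniform measure. For a *letter* $(u,a)\in A\times\Sigma$, define

$$S^i_{u,a}=\{u_i=u,\ \chi(\varphi_{uv}(a))=i\}\quad(i=0,1),\qquad S_{u,a}=S^0_{u,a}\cup S^1_{u,a}.$$

Each $S^i_{u,a}$ has measure $1/(2|A|)$. If $\sigma$ is a satisfying labeling, the sets $S_{u,\sigma(u)}$ cover $\Omega$, because the labels of $u_0$ and $u_1$ have the same projection.

For a word $w$ of $H$ letters, let $S_w\subseteq\Omega^H$ be the product of the sets of its letters.

**Lemma 2.** *In the No case, let $W$ be a set of words with $n_h$ distinct prefixes of length $h$. Then*

$$\Pr\Big[\bigcup_{w\in W}S_w\Big]\le2t^2\sum_{h=0}^H\frac{n_h}{|A|^h}.$$

*Proof:* First consider a family of $x|A|$ letters. Suppose they involve $y|A|$ vertices, and select one letter $(u,\sigma(u))$ of the family for each of these vertices. Extend $\sigma$ arbitrarily to $A$.

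By Cauchy–Schwarz, both $u_0$ and $u_1$ are involved with probability at least $y^2$. Their projected labels agree with probability at most $\delta$. Otherwise, labeling each $v$ from a random neighbor would satisfy more than a $\delta$ fraction of the edges in expectation.

Hence the union of the selected sets $S^0$ and the union of the selected sets $S^1$, each of measure $y/2$, intersect in measure at least $(y^2-\delta)/4$. Each unselected letter $(u,a)$ adds at most $1/(2|A|)$ beyond $S_{u,\sigma(u)}$. The family therefore covers measure at most

$$y-\frac{y^2-\delta}{4}+\frac{x-y}{2}\le(1-t)x+2t^2,\tag{2}$$

where we used $ty\le y^2/4+t^2$ and $t\le1/2$.

Write $F(W)$ for the measure covered by a set of words of equal length, and $W_c$ for the set of continuations of a first letter $c$. Fix all coordinates but the first. Apply (2) to the letters $c$ for which $W_c$ covers the fixed coordinates, and average. This gives

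$$F(W)\le\frac{1-t}{|A|}\sum_cF(W_c)+2t^2.$$

Expand this recursively for nonempty sets of continuations, using $F(\emptyset)=0$:

$$F(W)\le(1-t)^H\frac{n_H}{|A|^H}+2t^2\sum_{h<H}\frac{n_h}{|A|^h}.$$

Finally, $(1-t)^H\le t^2$. ■

*b) The embedding:* Write a letter $((c_1,\dots,c_r),(a_1,\dots,a_r))$ as the $r$ *digits* $(c_1,a_1),\dots,(c_r,a_r)$. A word then has $D$ digits $w_1,\dots,w_D$. Identify the $2k$ possible digits with the points of the grid $\{0,\dots,m-1\}\times\{0,\dots,2m-1\}$.

Put

$$J=64D^2k^D,\qquad s=J|\Omega|^H,\qquad\gamma=D/s,\qquad M=\big(s(2k)^D\big)^{\lceil1/\zeta\rceil}.$$

For each *tile* $w_0\in\{0,\dots,M-1\}^2$ and each $\omega\in\Omega^H$, create $J$ groups. There are $G=M^2s$ groups in total. Such a group receives one point for every word $w$ with $\omega\in S_w$, placed in the square

$$\sum_{g=0}^Dk^{-g}w_g+[0,k^{-D}/8]^2.$$

This square must hold at most $sk^{-D}$ points. Its grid of mesh $\gamma$ has at least $(sk^{-D}/(8D))^2\ge sk^{-D}$ positions. Place the points consecutively along a snake path through that grid, starting at the lower left corner.

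*Proof of Lemma 1:* Treat the tile as digit 0. Since $m\ge20$, points sharing digits $0,\dots,g$ lie in a square of side $k^{-g}/4$ with lower left corner $\sum_{h\le g}k^{-h}w_h$. Points that first differ at digit $g$ are therefore at distance at least

$$\tfrac34k^{-g}\ge\tfrac12\sum_{h\ge g}k^{-h}.\tag{3}$$

In particular, all mutual distances are at least $\gamma$.

In the Yes case, use the words whose letters agree with the satisfying labeling. They cover $\Omega^H$. Because labels depend only on first coordinates, these words have exactly $k^g$ prefixes of $g$ digits.

Connect the corner of each such prefix of length $g-1$ to the corners of its extensions by a snake path of length at most $2k\cdot k^{-g}$. This costs at most 2 per level in each tile. The paths through the points of the chosen words cost at most $s\gamma=D$ per tile, and connecting the tiles costs at most $M^2$. Doubling this connected network gives a tour of length at most $8DM^2=8\gamma G$.

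In the No case, consider a tour of length at most $\gamma L$, where $L\ge G$. Let $N_g$ count the distinct strings $(w_0,\dots,w_g)$ among its points. At least $N_g-1$ steps between consecutive points change this string. By (3),

$$\sum_{g=0}^DN_gk^{-g}\le2\gamma L+2\le4\gamma L.$$

Apply Lemma 2 in every tile. The number of groups met is at most

$$2t^2s\sum_{h=0}^HN_{rh}k^{-rh}\le8t^2DL\le\xi L.$$

Now scale by $1/\gamma$. The points lie in a square of side $Ms\le G^{1/2+\zeta}$, and their number is at most $G(2k)^D\le G^{1+\zeta}$. The reduction is polynomial because $t,r,H,\zeta$ are constants. Increasing $M$ makes $G$ as large as required. ■

## III. Forwarding Algorithm

Scale energy so that $\bar e=1$, and raise every demand to 1. This never increases the utility of a schedule, and decreases it by a factor of at most $\Delta$. We work with these unit demands and write $\mathrm{OPT}_1$ for the new optimum and $C$ for $C_{\max}$. Auxiliary symbols from Sections II-C and II-D are now reused.

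For two-way networks, put $\beta=\lceil\sqrt\kappa\rceil$ and call a pair $(i,j)$ *weak* if $\mu_{ij}<1/\beta$. For general networks, put $\beta=\kappa$ and call every pair weak. In both cases $E_{\max}\le\beta^2$. Define

$$N(j)=\{k:\mu_{jk}\ge1/\beta\},$$

and note that $j\in N(j)$.

### A. Route Relaxation

A *choice tree* is a rooted tree whose internal nodes are marked AND or OR. Each node $v$ has a length $c_v\ge0$, and some leaves $\ell$ carry a sensor label $i(\ell)$. A *selection* is formed from the root by taking all children of each selected AND node and one child of each selected OR node. Its length is the sum of its node lengths. We write $u\preceq v$ if $u$ is $v$ or a descendant of $v$.

The next lemma is Arora's dynamic program [10], unfolded into a tree as in [11], [12].

**Lemma 3.** *A choice tree with the following properties can be built in time $n^{O(\log\log n)}$.*

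1. *The lowest common ancestor of two distinct leaves with the same label is an OR node.*
2. *A selection of length $c$ yields a tour of length at most $c+d$ through the base station and all its labels.*
3. *For every tour of length $L$ from the base station, some selection of length at most $2(L+d)$ has all the tour's sensors among its labels.*

*Proof:* Move the base station and sensors to the nearest points of a grid of mesh $d/(4n)$. This changes the length of a tour by at most $d$.

The grid has $O(n^2)$ shifted quadtree dissections, each of depth $O(\log n)$. Place $O(\log n)$ equally spaced portals on the boundary of each square. Arora's structure theorem [10] gives, for every set of grid points, a shift and a closed curve through the set with two properties. The curve is at most $3/2$ times as long as a shortest tour. It crosses the boundary of each square $O(1)$ times, only at portals. The slack between $3/2$ and 2 lets us round lengths up to rationals.

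A state of the dynamic program records how such a curve traverses one square: it lists paired portals, or says that the whole curve lies inside. Each square has $(\log n)^{O(1)}$ states.

Let the root be an OR node choosing the shift. Each state is an OR node whose children are the quadruples of subsquare states that join to form it. Each quadruple is an AND node with fresh copies of those four states as children.

A smallest square contains at most one grid point. Its state chooses whether to pass through that point, which is compulsory for the base station. The chosen node has the length of the shortest such traversal. If it passes through the point, it is an AND node with one labeled leaf for each sensor moved there. All other lengths are zero. Delete choices that cannot be completed.

The tree has size $n^{O(\log\log n)}$. Children of an AND node involve disjoint sets of sensors, which gives property 1. Properties 2 and 3 follow from the construction and the structure theorem. ■

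We solve a linear program on this tree, of the type used in [13]. The variable $\pi_v\ge0$ is the extent to which $v$ is selected. The variable $y_{\ell j}\ge0$, present when $\mu_{i(\ell)j}>0$, is the energy that $j$ receives from leaf $\ell$.

We require $\pi_{\rm root}=1$. Each child of an AND node $v$ has value $\pi_v$, and the values of the children of an OR node $v$ sum to $\pi_v$. Subject to this, we maximize $Y=\sum_{\ell,j}y_{\ell j}$ under the constraints

$$\sum_j y_{\ell j}/\mu_{i(\ell)j}\le E_{\max}\pi_\ell\quad\text{for all }\ell,\tag{4}$$

$$\sum_{\ell\preceq v}y_{\ell j}\le\pi_v\quad\text{for all }v,j,\tag{5}$$

$$\alpha\sum_vc_v\pi_v+\sum_{\ell,j}\frac{y_{\ell j}}{\mu_{i(\ell)j}\,\eta_{i(\ell)}}\le3C.\tag{6}$$

Trim an optimal schedule so that no sensor receives more than 1. By Lemma 3 it gives a solution with $\pi\in\{0,1\}$ and cost at most $2C+2\alpha d\le3C$. Hence $Y\ge\mathrm{OPT}_1$. Fix an optimal solution and delete all nodes with $\pi_v=0$.

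### B. Energy Allocation Strategy

For a node $v$ and sensor $i$, put

$$q_v(i)=\frac1{\pi_v}\sum_{\ell\preceq v,\ i(\ell)=i}\pi_\ell.$$

By induction and property 1 of Lemma 3, $q_v(i)\le1$. One can view $q_v(i)$ as the probability of visiting $i$ once $v$ is selected.

The *anchor* of a labeled leaf $\ell$ is its highest ancestor $v$, possibly $\ell$ itself, with $q_v(i(\ell))\ge1/\beta$. Leaves with the same label and anchor form a *bundle*. A bundle with label $i$ and anchor $v$ contains every leaf below $v$ labeled $i$. Its $\pi$-values therefore sum to at least $\pi_v/\beta$. Define

$$b_{vj}=\frac1{\pi_v}\sum_{\ell\text{ anchored at }v}y_{\ell j},\qquad B_{vj}=\sum_{u\succeq v}b_{uj}.$$

For a bundle $Q$ with anchor $v$, set

$$a_{Qj}=\begin{cases}\displaystyle\sum_{\ell\in Q}y_{\ell j}\Big/\sum_{\ell\in Q}\pi_\ell&\text{if }B_{vj}\le2,\\[2mm]0&\text{otherwise.}\end{cases}\tag{7}$$

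Every leaf $\ell\in Q$ starts with *shares* $a_{\ell j}=a_{Qj}$. Shares will only decrease. Write $|a_\ell|=\sum_ja_{\ell j}$, and put $|a_v|=0$ at unlabeled nodes.

The *price* $g_v$ of a node is $\alpha c_v$. At a leaf labeled $i$, we add $\sum_ja_{vj}/(\mu_{ij}\eta_i)$, computed from the initial shares. Prices never change. With $\lambda=Y/(8C)$, the current *score* of a node $w$ is

$$\Psi_w=\frac1{\pi_w}\sum_{u\preceq w}\pi_u\big(|a_u|-\lambda g_u\big).$$

### C. Energy Sharing Strategy

Algorithm 1 builds a selection depth first. It spends a share intended for $j$ on any sensor in $N(j)$ that still needs energy, except that weak shares stay at their source.

A sensor is *full* when $\hat e_k=1$. A labeled leaf is *pending* if it is at or below a node on the stack. It is *committed* once its anchor has been marked as reached.

> **Algorithm 1: Rounding with Forwarding**
>
> 1. Put the root on a stack. Set $f=0$ and $K=0$.
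> 2. While the stack is nonempty, let $v$ be its top node, mark $v$ as reached, and perform Steps 3–5.
> 3. If $v$ has a label $i$, repeat the following while some $a_{vj}>0$.
>    - (a) Choose a sensor $k$ that is not full, with $k=i$ if $(i,j)$ is weak and $k\in N(j)$ otherwise.
>    - (b) Put $\tau=\min\{a_{vj},\beta(1-\hat e_k)\}$. Decrease $a_{vj}$ by $\tau$ and increase $f_{ik}$ by $\tau/(\beta\mu_{ik})$.
>    - (c) If $k$ is now full, apply Rules 1–3.
> 4. Pop $v$ and add $g_v$ to $K$.
> 5. If $v$ is an AND node, push all its children. If it is an OR node, push a child of maximum score.
> 6. When the stack is empty, return $f$ and the tour of the selection.

When $k$ becomes full, the following shares of pending leaves are *cancelled*, that is, set to zero.

- **Rule 1:** All $a_{\ell j}$ with $i(\ell)=k$ and $(k,j)$ weak.
- **Rule 2:** All shares of uncommitted leaves labeled $k$.
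- **Rule 3:** For each $j$ such that $k$ is the last member of $N(j)$ to become full, all $a_{\ell j}$ with $\ell$ committed.

The returned schedule may exceed the battery. The final output is its best piece under Lemma 8 below.

## IV. Theoretical Analysis

We show that the shares retain half of $Y$, that Algorithm 1 can spend every share it does not cancel, and that cancellations cost only $O(\beta)$ per full sensor.

### A. Analysis for Energy Allocation

**Lemma 4.** *The initial shares satisfy the following.*

1. *$\sum_ja_{\ell j}/\mu_{i(\ell)j}\le E_{\max}$ for every labeled leaf, and $\sum_v\pi_vg_v\le3C$.*
2. *$\sum_\ell\pi_\ell|a_\ell|\ge Y/2$.*
3. *For every root-to-leaf path and sensor $j$, the sum of $a_{Qj}$ over bundles anchored on the path is at most $2\beta$.*

*Proof:* Equation (7) averages among leaves with the same label and then discards some entries. Thus part 1 follows from (4) and (6).

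For part 2, fix $j$. A leaf anchored at or below $u$ is itself at or below $u$. By (5), $\sum_{v\preceq u}\pi_vb_{vj}\le\pi_u$. Therefore

$$\sum_v\pi_vb_{vj}B_{vj}=\sum_ub_{uj}\sum_{v\preceq u}\pi_vb_{vj}\le\sum_u\pi_ub_{uj}=\sum_\ell y_{\ell j}.$$

So nodes with $B_{vj}>2$ carry at most half of $\sum_v\pi_vb_{vj}$. This is exactly the amount discarded in (7). Summing over $j$ gives part 2.

For part 3, each denominator in (7) is at least $\pi_v/\beta$. The bundles anchored at $v$ therefore contribute at most $\beta b_{vj}$, and they contribute nothing if $B_{vj}>2$. The nodes with $B_{vj}\le2$ form an initial segment of the path, on which the values $b_{vj}$ sum to at most 2. ■

### B. Analysis for Energy Sharing

Give a pending leaf $\ell$ the *weight* $\rho_\ell=\pi_\ell/\pi_w$, where $w$ is the stack node with $\ell\preceq w$. The *pending value* is $\sum_\ell\rho_\ell|a_\ell|$.

**Lemma 5.** *Suppose Step 3 is processing the leaf $v$.*

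1. *The pending leaves with any one label have total weight at most 1. The uncommitted ones among them have total weight at most $1/\beta$.*
2. *Every committed pending leaf has its anchor on the path from the root to $v$.*

*Proof:* The search is depth first, and a child pushed by an OR node is reached immediately. Hence every stack node other than $v$ is an unreached child of an AND node on the path to $v$. This proves part 2.

It also shows that the lowest common ancestor of two stack nodes is an AND node. By Lemma 3, all pending leaves labeled $k$ lie under one stack node $w$. Their total weight is $q_w(k)\le1$.

If one of them is uncommitted, then $w\ne v$, and its anchor lies strictly below the AND parent $u$ of $w$. Thus $q_w(k)\le q_u(k)<1/\beta$. ■

**Lemma 6.** *Step 3(a) always has a valid choice. The returned schedule respects the charging cap and costs at most $K+\alpha d$.*

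*Proof:* Let $a_{vj}>0$, where $v$ has label $i$. The leaf $v$ has been pending since the start. If $(i,j)$ is weak, Rule 1 shows that $i$ is not full.

Otherwise the network is two-way and $\mu_{ji}=\mu_{ij}\ge1/\beta$, so $i\in N(j)$. Suppose all of $N(j)$ is full, and consider the moment when its last member became full. If $v$ was committed then, Rule 3 cancelled $a_{vj}$. If not, then $i$ became full while $v$ was uncommitted, and Rule 2 cancelled $a_{vj}$. Both cases contradict $a_{vj}>0$.

By (1), the chosen sensor satisfies $\mu_{ik}\ge\mu_{ij}/\beta$. Step 3(b) thus uses at most $\tau/\mu_{ij}$ units of charge. Each sensor labels at most one selected leaf, so Lemma 4 gives the cap. The prices of the selected nodes pay for all charges and for the length of the selection. Lemma 3 adds at most $d$ to that length. ■

This proof is the only place where symmetry of the links is used.

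**Lemma 7.** *The utility $U$ of the returned schedule satisfies*

$$U\ge\frac{Y}{40\beta}\Big(1+\frac KC\Big).$$

*Proof:* We first bound the pending value removed by each rule.

For Rule 1, the weak shares of one leaf sum to at most $E_{\max}/\beta\le\beta$ in the two-way case, by Lemma 4. In the general case they sum to at most $E_{\max}\le\beta$. By Lemma 5, one application removes at most $\beta$.

For Rule 2, every leaf has $|a_\ell|\le E_{\max}\le\beta^2$, and the affected leaves have total weight at most $1/\beta$. One application again removes at most $\beta$.

For Rule 3, fix $j$. By Lemma 5, the affected bundles are anchored on one path, and each has pending weight at most 1. By Lemma 4, at most $2\beta$ is removed. This happens at most once for each $j$, and only when $j$ is full.

At most $U$ sensors become full, so all cancellations together remove at most $4\beta U$. Step 3(b) removes pending value $\tau$ and adds utility $\tau/\beta$. These steps remove a further $\beta U$ in total.

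Now consider the potential

$$\Psi=\sum_{w\text{ on the stack}}\Psi_w-\lambda K.$$

By Lemma 4, its initial value is at least $Y/2-3\lambda C=Y/8$. Its final value is $-\lambda K$.

Steps 4 and 5 leave $\Psi$ unchanged at an AND node. The same holds at a leaf, whose shares are zero by then. At an OR node $v$,

$$\Psi_v=-\lambda g_v+\sum_{w\text{ child of }v}\frac{\pi_w}{\pi_v}\Psi_w,$$

so choosing the best child does not decrease $\Psi$. The only decreases are the losses of pending value counted above. Hence $5\beta U\ge Y/8+\lambda K$, which is the claim. ■

### C. Analysis for the Battery Limit

**Lemma 8.** *If $C\ge4\alpha d$, a schedule of cost at most $K'>0$ and utility $U$ yields a schedule of cost at most $C$ and utility at least $U/\lceil4K'/C\rceil$.*

*Proof:* Parametrize the vehicle's driving and charging by the energy spent. Cut this process into at most $\lceil4K'/C\rceil$ pieces of cost at most $C/4$. When a cut divides a sensor's charge, divide its outgoing amounts proportionally.

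Connecting both ends of a piece to the base station costs at most $2\sqrt2\,\alpha d<3C/4$. Every piece thus becomes feasible, with slack for computing lengths to finite precision. By subadditivity, the utilities of the pieces sum to at least $U$. ■

### D. Approximation Ratio Analysis

**Theorem 2.** *On $\mathcal J(\kappa,\Delta)$, a deterministic algorithm has ratio $160\,\Delta\lceil\sqrt\kappa\rceil$ for two-way networks and $160\,\Delta\kappa$ for general networks. It never exceeds $C_{\max}$. Its running time is $n^{O(\log\log n)}$ times a polynomial in the input length.*

*Proof:* By Lemma 6, Algorithm 1 returns a schedule of cost at most $K+C/4$. Lemma 8 cuts it into at most $4K/C+2\le4(1+K/C)$ pieces. By Lemma 7, the best piece has utility at least

$$\frac{Y}{160\beta}\ge\frac{\mathrm{OPT}_1}{160\beta}\ge\frac{\mathrm{OPT}}{160\,\Delta\beta}.$$

Restoring the original demands can only increase this utility.

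The linear program has size polynomial in that of the choice tree. Each iteration of Step 3 exhausts a share or fills a sensor. In Lemma 8, full pieces lying within one charging stop are identical, so only $O(n)$ pieces need to be compared. ■

**Corollary 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. For fixed $\kappa,\Delta$, the best ratio achievable on $\mathcal J(\kappa,\Delta)$ in deterministic time $n^{O(\log\log n)}$ is $\Theta(\Delta\sqrt\kappa)$ for two-way networks and $\Theta(\Delta\kappa)$ for general networks, with absolute implied constants. The same holds if $C_{\max}\ge4\alpha d\,n^{1/2-\varepsilon}$ is also required, for any fixed $0<\varepsilon<1/2$.*

*Proof:* Combine Theorem 2 with Theorem 1 for $b=1$. ■

The exponent $1/2$ in the battery condition is best possible, for an elementary reason. A tour of length $O(d\sqrt n)$ through all sensors is easy to find [18]. On that tour, a linear program gives the best allocation with charging cost at most $C$, and its utility is at least $\mathrm{OPT}$. If $C\ge4\alpha d\sqrt n$, the total cost is $O(C)$, so Lemma 8 gives an absolute constant ratio in polynomial time.

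## V. Related Work

Earlier work falls into three groups. The first concerns charging. Liang et al. [3] give constant approximations for maximizing charging reward without sharing. Liu et al. [1] add sharing, prove NP-hardness, and build on the cost-benefit greedy method of Zhang and Vorobeychik [4]. We use their model but none of their lemmas. We know of no published inapproximability factor for JOIN-ME.

The second concerns routing with submodular rewards. Chekuri and Pál [14] obtain a logarithmic ratio in quasi-polynomial time. Improving on Rohwedder [15], Belgi and Nutov [16] obtain a logarithmic ratio in polynomial time. Those results cover more general rewards, but their ratios grow with the instance. Our two-way ratio does not, and it is sublogarithmic when $\Delta\sqrt\kappa=o(\log n)$.

Our relaxation follows Garg, Konjevod and Ravi [13], whose rounding on trees loses a logarithm of the group size. Unfolding a dynamic program before rounding comes from Chalermsook et al. [12]. Antoniadis et al. [11] apply it to Arora's scheme, obtaining a polylogarithmic ratio for Euclidean group TSP in time $n^{O(\log\log n)}$. The additions here are the anchors and the forwarding rules. They give a bound in terms of $\kappa$ even when a recipient has arbitrarily many possible suppliers.

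The third concerns lower bounds. Halperin and Krauthgamer [9] prove polylogarithmic hardness for group Steiner tree on trees, and their recursive composition is the model for Lemma 2. Safra and Schwartz [17] exclude constant ratios for group TSP in the plane, where every group must be visited. Theorem 1 needs a stronger kind of gap: a short tour must miss almost all groups, and must also visit only $O(G)$ points. Lemma 1 supplies both properties.

## VI. Conclusion

Unless P = NP, no absolute constant guarantee for JOIN-ME survives when the battery assumption is weakened from $n$ round trips to $n^{1/2-\varepsilon}$. For arbitrary link graphs and $C_{\max}\ge4\alpha d$, the best ratio in time $n^{O(\log\log n)}$ is $\Theta(\Delta\sqrt\kappa)$ with two-way links and $\Theta(\Delta\kappa)$ in general, under the assumption of Corollary 1.

We have not attained the two-way ratio in polynomial time, and we leave that question open. Our constants are also too large for the lower bound to say anything at the parameter values simulated in [1].

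## References

[1] Z. Liu, D. Kong, Y. Gao, H. Dai, X. Gao, and T. He, "An Approximation for Routing Planning, Mobile Charging, and Energy Sharing for Sensing Devices," in *IEEE ICWS*, 2023.

[2] T. Zhu, Y. Gu, T. He, and Z.-L. Zhang, "eShare: A capacitor-driven energy storage and sharing network for long-term operation," in *ACM SenSys*, 2010.

[3] W. Liang, Z. Xu, W. Xu, J. Shi, G. Mao, and S. K. Das, "Approximation Algorithms for Charging Reward Maximization in Rechargeable Sensor Networks via a Mobile Charger," *IEEE/ACM Transactions on Networking*, vol. 25, no. 5, 2017.

[4] H. Zhang and Y. Vorobeychik, "Submodular optimization with routing constraints," in *AAAI*, 2016.

[5] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *Journal of the ACM*, vol. 45, no. 3, 1998.

[6] R. Raz, "A parallel repetition theorem," *SIAM Journal on Computing*, vol. 27, no. 3, 1998.

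[7] U. Feige, "A threshold of ln n for approximating set cover," *Journal of the ACM*, vol. 45, no. 4, 1998.

[8] C. Lund and M. Yannakakis, "On the hardness of approximating minimization problems," *Journal of the ACM*, vol. 41, no. 5, 1994.

[9] E. Halperin and R. Krauthgamer, "Polylogarithmic inapproximability," in *ACM STOC*, 2003.

[10] S. Arora, "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems," *Journal of the ACM*, vol. 45, no. 5, 1998.

[11] A. Antoniadis, S. Kisfaludi-Bak, B. Laekhanukit, and D. Vaz, "On the Approximability of the Traveling Salesman Problem with Line Neighborhoods," arXiv:2008.12075, 2020.

[12] P. Chalermsook, S. Das, B. Laekhanukit, and D. Vaz, "Beyond metric embedding: Approximating group Steiner trees on bounded treewidth graphs," in *ACM-SIAM SODA*, 2017.

[13] N. Garg, G. Konjevod, and R. Ravi, "A polylogarithmic approximation algorithm for the group Steiner tree problem," *Journal of Algorithms*, vol. 37, no. 1, 2000.

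[14] C. Chekuri and M. Pál, "A recursive greedy algorithm for walks in directed graphs," in *IEEE FOCS*, 2005.

[15] L. Rohwedder, "Approximating Submodular Orienteering via Rooted Subgraph Decomposition," arXiv:2611.03212, 2026.

[16] A. Belgi and Z. Nutov, "Group Steiner Tree and Directed Submodular Orienteering," arXiv:2612.31745, 2026.

[17] S. Safra and O. Schwartz, "On the complexity of approximating TSP with neighborhoods and related problems," *Computational Complexity*, vol. 14, no. 4, 2006.

[18] L. Few, "The shortest path and the shortest road through n points," *Mathematika*, vol. 2, no. 2, 1955.
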